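# Exact Accounting of Composition and Subsampling Forces the Moments Accountant

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular privacy accountant keeps a summary of each mechanism and updates it under composition and subsampling. The characteristic function of Zhu, Dong and Wang is lossless and composes exactly, but its subsampling step is numerical. We determine how much a different representation could improve on this. Any continuous summary by $d$ real numbers that can be updated exactly under both operations is a function of the Rényi divergences of orders $2,\dots,d+1$ and the two pure-DP parameters. Nothing is assumed about the form of the update rules. As a consequence, such a summary needs $\Theta(e^{(\epsilon_0-\epsilon)/2}/\eta)$ numbers to report $\delta(\epsilon)$ within $\eta$ on $\epsilon_0$-DP mechanisms, whereas $O(\epsilon_0/\eta)$ suffice for either operation alone. We also treat infinite, symbolic representations whose rules make a bounded number of nonadaptive calls to their inputs. All of them confuse an almost perfectly private mechanism with an almost perfectly revealing one.

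## 1 Introduction

Differentially private (DP) algorithms are assembled from simple mechanisms, mostly by *composition* and *subsampling*. Accounting software follows the same structure. It describes each mechanism by a function, transforms the description at each operation, and converts the result to $(\epsilon,\delta)$-DP at the end.

Zhu, Dong and Wang (2022) put this workflow on a common footing. They showed that *dominating pairs* of distributions are preserved by both operations, and they represented a pair by the characteristic function ($\phi$-function) of its privacy loss. This representation is lossless, and composition is pointwise multiplication. For subsampled mechanisms, however, they must discretize or run a second quadrature.

The other known representations have complementary defects. The trade-off function is lossless and has a pointwise subsampling rule, but no comparable composition rule. The integer moments used by the moments accountant have exact rules for both operations, but they are lossy. We prove that this pattern is forced. Table 1 gives the quantitative picture.

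| Summary by $d$ numbers | Exact rules for | Worst-case error in $\delta(\epsilon)$ |
|---|---|---|
| Values of the $\phi$-function | composition | $O(\epsilon_0/d)$ |
| Values of the trade-off function | subsampling | $O(1/d)$ |
| Integer-order Rényi divergences | both | $O(e^{(\epsilon_0-\epsilon)/2}/d)$ |
| **Any continuous summary** | **both** | $\Omega(\min\{1,e^{(\epsilon_0-\epsilon)/2}/d\})$ |

*Table 1: Accuracy on $\epsilon_0$-DP mechanisms, for $0\le\epsilon\le\epsilon_0-1$.*

We make three contributions.

1. We classify the finite-dimensional accountants with exact rules for both operations (Theorem 3). Apart from the pure-DP parameters, they retain only integer moments. In particular, none can track even one value $\phi(t)$ with $t\neq0$.
2. We find the optimal accuracy of such accountants up to a constant (Theorem 6). Requiring both rules makes the memory exponential in $\epsilon_0$.
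3. We show that symbolic representations with finitely evaluable rules cannot be lossless (Theorem 8). Their worst-case error in $\delta$ is $1$, the largest possible.

**Related work:** The moments accountant is due to Abadi et al. (2016), and Rényi DP to Mironov (2017). The binomial formula for subsampling at integer orders appears in Mironov et al. (2019) and Zhu and Wang (2019). Theorem 3 is a converse to that formula. Riess et al. (2026) proved the optimality of the Rényi-to-$f$-DP conversion conjectured by Zhu, Dong and Wang. Their result concerns one representation, while ours ranges over all representations with exact rules. Lebeda et al. (2024) and Bok (2026) study the loss caused by the choice of dominating pair, which plays no role here. Numerical accountants (Koskela et al., 2020; Gopi et al., 2021) allow approximate updates, and Feldman and Shenfeld (2026) extend them to subsampling of general privacy loss distributions. Our results explain why approximation is needed there.

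The closest classification theorems concern a single operation. Mu et al. (2021) show that additive divergences that satisfy data processing and are finite on bounded pairs are mixtures of Rényi divergences. Cruz et al. (2026) characterize tensorizable $f$-divergences. Mattner (1999, 2004) shows that continuous convolution homomorphisms from laws with all moments into Hausdorff groups factor through the cumulants. We assume no additivity, integral form, monotonicity or group structure. In our setting the integer orders arise from the interaction of the two operations.

## 2 Notations and preliminary

**Pairs.** We identify a mutually absolutely continuous pair $(P,Q)$ with the law of $X=\mathrm dP/\mathrm dQ$ under $Q$. Here $P$ is the output law with a record present and $Q$ the law with it absent. Write $m_s(X)=\mathbb EX^s$. Let $\mathcal P$ be the set of laws of $X>0$ with $m_1(X)=1$ and $m_s(X)<\infty$ for all real $s$. It contains every pure-DP pair and every subsampled Gaussian pair. The Rényi divergence, $\phi$-function and privacy profile are

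$$D_s(X)=\frac{\log m_s(X)}{s-1},\qquad \phi_X(t)=\mathbb EX^{1+it},\qquad \delta_X(\epsilon)=\mathbb E(X-e^\epsilon)_+ .$$

The trade-off function $f_X(x)$ is the least type II error of a level-$x$ test of $Q$ against $P$ (Dong et al., 2022). The *range* of $X$ is $[\operatorname{ess\,inf}X,\operatorname{ess\,sup}X]\subseteq[0,\infty]$. Its endpoints encode the pure-DP parameters in the two directions, and $X$ is $\epsilon_0$-DP when its range lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$.

**Operations.** Composition takes products of dominating pairs. Poisson subsampling at rate $\gamma\in(0,1]$ sends $(P,Q)$ to $((1-\gamma)Q+\gamma P,Q)$ for removal neighbors, and the reversed pair covers add neighbors (Zhu et al., 2022, Section 4.1). In our notation,

$$X\otimes Y=XY\quad(X,Y\text{ independent}),\qquad S_\gamma X=1-\gamma+\gamma X .$$

Both rules are attained by the mechanism that samples from $P$ if a designated record is present and from $Q$ otherwise.

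**Continuity.** We use a demanding notion of convergence, so that continuity is a weak assumption.

**Definition 1 (Continuity).** Write $X_k\to X$ if $m_s(X_k)\to m_s(X)$ for all real $s$ and both endpoints of the range converge in $[0,\infty]$. A map $A$ on $\mathcal P$ is *continuous* if $X_k\to X$ implies $A(X_k)\to A(X)$. It is *moment-continuous* if convergence of the moments alone suffices.

Convergence of all real moments gives weak convergence and uniform integrability of every power. Hence $D_s$, $\phi_X(t)$, $\delta_X(\epsilon)$ and $f_X(x)$ are all moment-continuous. The map $X\mapsto(\operatorname{ess\,inf}X,1/\operatorname{ess\,sup}X)$ is continuous.

## 3 Motivation

**Two one-sided rules.** The identities

$$\phi_{X\otimes Y}(t)=\phi_X(t)\phi_Y(t),\qquad f_{S_\gamma X}(x)=(1-\gamma)(1-x)+\gamma f_X(x)\tag{1}$$

hold one argument at a time. An accountant for either operation can keep finitely many values and update them forever without accumulating error. Keeping more values makes the final conversion as accurate as desired.

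**A lossy rule for both operations.** At integer orders,

$$m_j(X\otimes Y)=m_j(X)m_j(Y),\qquad m_j(S_\gamma X)=\sum_{i=0}^j\binom ji\gamma^i(1-\gamma)^{j-i}m_i(X).\tag{2}$$

At other orders the binomial expansion does not terminate. This does not exclude a better transform, particularly one that is nonlinear in the law of $X$, as the trade-off function is. We therefore allow arbitrary summaries and arbitrary rules.

**Definition 2 (Exact accountant).** An *exact accountant of dimension $d$* is a continuous map $A:\mathcal P\to\mathbb R^d$ such that $A(X\otimes Y)$ is determined by $(A(X),A(Y))$, and $A(S_\gamma X)$ is determined by $(\gamma,A(X))$.

By (2), the moments accountant $(m_2,\dots,m_{d+1})$ is exact. So is the accountant that stores the range. Some regularity of $A$ is necessary, since otherwise one real number could encode all of $X$.

## 4 Main results

### 4.1 Classification of exact accountants

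**Theorem 3 (Classification).** *Let $A$ be an exact accountant of dimension $d$.*

1. *If $X,Y\in\mathcal P$ have the same range and $D_j(X)=D_j(Y)$ for $j=2,\dots,d+1$, then $A(X)=A(Y)$.*
2. *If $A$ is moment-continuous, there is $n\in\{1,\dots,d+1\}$ such that for all $X,Y\in\mathcal P$,*
$$A(X)=A(Y)\iff D_j(X)=D_j(Y)\ \text{ for all integers }2\le j\le n .$$

The second part says that $A$ is a moments accountant with relabeled states. The case $n=1$ is the constant accountant.

The proof is in Appendix B. The Borsuk–Ulam theorem gives two different, nearly trivial pairs with the same state. Alternating composition and subsampling lets us exchange these two pairs inside the part of another law that lies above any chosen threshold. Each exchange moves the law slightly and leaves its state exactly unchanged. We show that these moves approximate every direction that preserves the first few moments, and we follow them from $X$ to $Y$.

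**Corollary 4.** *If an exact accountant of dimension $d$ determines $\mathbb Ef(X)$ for all finitely supported $X\in\mathcal P$, then $f$ is a polynomial of degree at most $d+1$ on $(0,\infty)$.*

Thus no exact accountant determines any one of the following: $\delta(\epsilon)$ at a given $\epsilon$, $\phi(t)$ at a given $t\ne0$, the KL divergence, a Rényi divergence of non-integer order, or a finite-order Rényi divergence of the reversed pair.

**Example 5.** The Gaussian and discrete Gaussian mechanisms with sensitivity $1$ and scale $\sigma$ both have range $[0,\infty]$ and $m_j=e^{j(j-1)/(2\sigma^2)}$ for every integer $j$. This is the classical indeterminacy of the log-normal moment problem (Leipnik, 1981; see also Canonne et al., 2020). By Theorem 3, every exact accountant of every dimension assigns them the same state. Yet at $\sigma=1$ their values of $\delta(0)$ are about $0.383$ and $0.399$.

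### 4.2 The memory cost of exactness

On $\epsilon_0$-DP pairs the full moment sequence determines the law, so the question is how many numbers are needed. Fix $\epsilon$ and $\epsilon_0$, and define

$$\operatorname{gap}(A)=\sup\{|\delta_X(\epsilon)-\delta_Y(\epsilon)|:\ X,Y\text{ are }\epsilon_0\text{-DP},\ A(X)=A(Y)\}.$$

This is the worst-case overestimate made by the best valid conversion from $A(X)$ to $\delta$ on this class.

**Theorem 6 (Optimal accuracy).** *There is an absolute constant $c>0$ such that the following hold for $d\ge1$ and $0\le\epsilon\le\epsilon_0-1$.*

1. *Every exact accountant of dimension $d$ has $\operatorname{gap}(A)\ge c\min\{1,e^{(\epsilon_0-\epsilon)/2}/d\}$.*
2. *The moments accountant of dimension $d$ has gap at most $\pi e^{(\epsilon_0-\epsilon)/2}/(d+1)$.*
3. *If only the composition rule is required, gap $4\epsilon_0/(d+1)$ is achievable. If only the subsampling rule is required, gap $1/d$ is achievable.*

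The proof is in Appendix C. Theorem 3 reduces the lower bound to a moment-matching problem of the kind studied by Jiao et al. (2018).

**Remark.** For pure-DP pairs $X,Y$, the proof of Theorem 3(1) uses only pure-DP pairs. Corollary 4 and Theorem 6 therefore also hold for accountants defined only on such pairs.

### 4.3 Symbolic representations

The analytical Fourier accountant stores a function and evaluates it on demand by calling the functions of the component mechanisms. The points called may depend on the sampling rate, as in the subsampling rule for privacy profiles (Balle et al., 2018). They may also multiply with the depth of the algorithm. No finite set of points need then be closed under the rules, so Theorem 3 does not apply.

For this setting it suffices to consider one pipeline with two sampling layers:

$$\Pi_\gamma(X;W,Z,Z')=W\otimes S_\gamma\big(Z\otimes S_{1/2}(Z'\otimes X)\big).$$

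**Definition 7 (Finitely evaluable representation).** A *representation* is a family $(F_i)_{i\in I}$ of continuous real functions on $\mathcal P$, with $I$ arbitrary. It is *finitely evaluable* if for each $i$ there is $d<\infty$ with the following property. For every $\gamma$ there is $I_\gamma\subseteq I$ with $|I_\gamma|\le d$ such that, whenever $F_j(X)=F_j(Y)$ for all $j\in I_\gamma$,

$$F_i(\Pi_\gamma(X;W,Z,Z'))=F_i(\Pi_\gamma(Y;W,Z,Z'))\qquad\text{for all }W,Z,Z'\in\mathcal P.$$

For example, suppose each rule computes a coordinate from at most $B$ coordinates of each input, chosen according to that coordinate and the rate. Then the definition holds with $d=B^5$. It also holds for the full sequence of integer moments.

**Theorem 8 (No lossless symbolic representation).** *For every $\epsilon\ge0$ and $\eta\in(0,1)$ there are $X,Y\in\mathcal P$ with*

$$\delta_X(0)\le\eta,\qquad \delta_Y(\epsilon)\ge1-\eta,$$

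*such that $F_i(X)=F_i(Y)$ for every coordinate of every finitely evaluable representation.*

So a valid accountant based on such a representation must report $\delta(\epsilon)\ge1-\eta$ for a mechanism that is $(0,\eta)$-DP. The proof, in Appendix D, passes to Poisson limits, where composition becomes addition of intensity measures.

## 5 Conclusion

The $\phi$-function, the trade-off function and the integer moments each have two of three properties: exact composition, exact subsampling and lossless conversion. We showed that no finitely evaluable representation has all three. In finite dimension, the first two properties leave only the integer moments and the pure-DP parameters.

Several questions remain.

- Our proofs use many sampling rates. Does the classification hold when exactness is required at one fixed rate?
- Theorem 8 assumes that the coordinates to be called do not depend on earlier answers. Can adaptive calls be ruled out as well?
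- How does the optimal memory change when each update may incur a prescribed small error?

## A Two auxiliary lemmas

Let $\mathcal M$ be the set of nonzero finite positive measures on $(0,\infty)$ with all real moments finite. Moments, ranges and convergence are defined as for $\mathcal P$. We identify a density with its measure. Write $[x]$ for the unit mass at $x$, $*$ for multiplicative convolution, and $T_c$ for translation by $c>0$. Thus $[z]*\mu$ is $\mu$ dilated by $z$.

Let $\bar\mu\in\mathcal P$ be $\mu$ rescaled to mass one and dilated to mean one. Then

$$\overline{\mu*\nu}=\bar\mu\otimes\bar\nu,\qquad \overline{T_c\mu}=S_\gamma\bar\mu\quad\text{with }\gamma=\frac{m_1(\mu)}{m_1(\mu)+c\,m_0(\mu)}.\tag{3}$$

The first lemma uses the Borsuk–Ulam theorem as in DeVore et al. (1989). That theorem says that a continuous map from the $d$-sphere to $\mathbb R^d$ agrees at some pair of antipodal points.

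**Lemma 9 (Collisions).** *Let $G:\mathcal P\to\mathbb R^d$ be continuous, and let $\mu\in\mathcal M$ have mass at least $2r>0$ at each of the distinct points $x_0,\dots,x_{d+2}$. There is $\theta=\sum_l\theta_l[x_l]$ with $\sum_l\theta_l^2=r^2$ and $m_0(\theta)=m_1(\theta)=0$ such that $G(\overline{\mu+\theta})=G(\overline{\mu-\theta})$. Moreover, $m_j(\theta)\ne0$ for some $j\in\{2,\dots,d+2\}$.*

*Proof.* The admissible $\theta$ form a $d$-sphere. The range of $\mu+\theta$ is constant on it, so $\theta\mapsto G(\overline{\mu+\theta})$ is continuous and Borsuk–Ulam applies. The last claim follows from the invertibility of the Vandermonde matrix. ∎

**Lemma 10 (Smoothing).** *Let $\mu\ne\nu$ in $\mathcal M$ have the same range and the same moments of orders $0,\dots,N-1$. There are compact intervals $[a_k,b_k]\subset(0,\infty)$ and continuous, strictly positive densities $g_k,\tilde g_k$ on them such that $g_k\to\mu$, $\tilde g_k\to\nu$, and $\tilde g_k-g_k=\psi_k^{(N)}$ for some $\psi_k\in C_c^\infty(a_k,b_k)$.*

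*Proof.* The common range $[a,b]$ is not a point. Take strictly monotone sequences $a_k\downarrow a$ and $b_k\uparrow b$ with $a_0<b_0$. Push $\mu$ and $\nu$ forward by clipping to $[a_{k-1},b_{k-1}]$, then mollify at a sufficiently small scale. This gives nonnegative $u_k,\tilde u_k\in C_c^\infty(a_k,b_k)$. By dominated convergence, their real moments converge to those of $\mu$ and $\nu$.

Fix $\chi_0,\dots,\chi_{N-1}\in C_c^\infty(a_0,b_0)$ with $m_i(\chi_j)=\mathbf 1\{i=j\}$ for $0\le i<N$. Then $e_k=\sum_j m_j(u_k-\tilde u_k)\chi_j$ tends to zero uniformly. On $[a_k,b_k]$ put

$$g_k=u_k+|e_k|+t_k,\qquad \tilde g_k=\tilde u_k+e_k+|e_k|+t_k,$$

where the constant $t_k>0$ contributes at most $1/k$ to every moment of order in $[-k,k]$. The difference $\tilde g_k-g_k$ lies in $C_c^\infty(a_k,b_k)$, and its moments of orders below $N$ vanish. Its $N$-fold primitive is therefore compactly supported in $(a_k,b_k)$. ∎

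## B Proof of the classification

Fix an exact accountant $A$. For $\mu,\nu\in\mathcal M$, write $\mu\sim\nu$ if they have the same $m_0$ and $m_1$ and $A(\bar\mu)=A(\bar\nu)$. By (3), this equivalence relation is preserved by convolution with any element of $\mathcal M$ and by every $T_c$. By continuity, it is preserved by limits.

### B.1 Exchanging the top of a measure

**Lemma 11.** *Let $\alpha\sim\beta$ be finitely supported, and let $c>0$. Let $w$ be a nonzero finite positive measure on $(0,\infty)$ with bounded support, and let $\rho$ be a finite positive measure on a compact subset of $(0,c]$. Then*

$$\rho+T_c(w*\alpha)\sim\rho+T_c(w*\beta).$$

*Proof.* Let $\mu\sim\nu$ have compact support in $(0,\infty)$, and let $p\ge0$ and $t>0$. Convolve both measures with $[1]+(p/m_0(\mu))[\xi]$, translate by $t$, and let $\xi\downarrow0$. The moments and ranges converge, so

$$p[t]+T_t\mu\sim p[t]+T_t\nu.\tag{4}$$

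Suppose first that $w$ has compact support in $(0,\infty)$ and that $\rho=\sum_{i=1}^lp_i[c_i]$, with $p_i\ge0$ and $0=c_0<c_1<\dots<c_l=c$. Start from $w*\alpha\sim w*\beta$ and apply (4) with $(p,t)=(p_i,c_i-c_{i-1})$ for $i=l,\dots,1$. This gives the claim.

In general, replace $w$ by $T_\xi w$, and round $\rho$ down to a grid of mesh $\xi$ that starts at the minimum of its support. As $\xi\downarrow0$, both sides converge weakly inside a fixed compact subset of $(0,\infty)$, and their ranges converge. ∎

### B.2 From collisions to all moment-preserving changes

Let $\mathcal A$ be the commutative Banach algebra of discrete signed measures on $(0,1]$ under $*$, with unit $[1]$ and norm $\|\sigma\|=\sum_u|\sigma(\{u\})|/u$. Each $m_j$ with $j\ge0$ is continuous and multiplicative on $\mathcal A$.

An *$r$-collision of order $n$* is a pair $\alpha_0\sim\beta_0$, finitely supported in $(0,1/2]$, whose integer moments first differ at order $n$, and which satisfies

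$$\|T_{1/2}\alpha_0-[1]\|<r,\qquad \|T_{1/2}\beta_0-[1]\|<r.$$

**Proposition 12.** *Suppose that for every $r>0$ there is an $r$-collision of order at most $N$. Then any $\mu,\nu\in\mathcal M$ with the same range and the same moments of orders $0,\dots,N-1$ satisfy $\mu\sim\nu$.*

*Proof.* By Lemma 10 it suffices to treat continuous positive densities $g_0,g_1$ on $[a,b]\subset(0,\infty)$ whose difference $v=g_1-g_0$ is the $N$th derivative of a function in $C_c^\infty(a,b)$.

Choose $\kappa,M>0$ with $2\kappa\le g_0,g_1\le M-\kappa$. Let $\mathcal B$ be the closure of the step functions in $L^\infty[a,b]$, and let $\Omega=\{g\in\mathcal B:\kappa\le g\le M\}$. Functions are extended by zero outside $[a,b]$. Uniform limits within $\Omega$ preserve $\sim$.

Put $r=\kappa/(2M)<1/2$ and take an $r$-collision $(\alpha_0,\beta_0)$ of order $n\le N$. Then $v=\psi^{(n)}$ for some $\psi\in C_c^\infty(a,b)$.

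**Step 1: a family of small collisions.** Set $\alpha=T_{1/2}\alpha_0$ and $\beta=T_{1/2}\beta_0$, so that $\alpha\sim\beta$. Every element within $r$ of $[1]$ is invertible in $\mathcal A$, and its inverse is at distance less than $2r$ from $[1]$. Let $\tau=\beta*\alpha^{-1}-[1]$. Translation preserves the first order at which moments differ, so

$$m_j(\tau)=0\quad(0\le j<n),\qquad m_n(\tau)\ne0.\tag{5}$$

For $z\in(0,1/2)$ and $h>0$, define $\alpha_h=\alpha+h[z]*\alpha$ and $\beta_h=\alpha+h[z]*\beta$. Then

$$\alpha_h\sim\beta+h[z]*\beta\sim\beta_h .$$

The first equivalence is convolution with $[1]+h[z]$. The second is Lemma 11 for $\beta_0\sim\alpha_0$, with $c=1/2$, $w=[1]$ and $\rho=h[z]*\beta$. For fixed $z$ and small $h$, both $\alpha_h$ and $\beta_h$ are within $r$ of $[1]$, and in $\mathcal A$,

$$\beta_h*\alpha_h^{-1}=[1]+h[z]*\tau+O(h^2),\qquad \alpha_h*\beta_h^{-1}=[1]-h[z]*\tau+O(h^2).\tag{6}$$

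**Step 2: moves that keep the state.** For $c\in(a,b)$ and $\sigma\in\mathcal A$, define an operator on $\mathcal B$ by

$$K_c(\sigma)g(y)=\mathbf 1\{y>c\}\sum_u\frac{\sigma(\{u\})}{u}\,g\Big(c+\frac{y-c}{u}\Big).$$

It convolves the part of $g$ above $c$ with $\sigma$, using $c$ as the origin. We have $\|K_c(\sigma)\|\le\|\sigma\|$, $K_c(\sigma*\sigma')=K_c(\sigma)K_c(\sigma')$, and $K_c([1])g=g\mathbf 1_{(c,b]}$.

Let $g\in\Omega$. On $(c,b)$ we have $K_c(\alpha_h^{-1})g>\kappa-2rM=0$. This function is therefore the density of $T_cw$ for a positive measure $w$, and $g=g\mathbf 1_{[a,c]}+T_c(w*\alpha_h)$. Lemma 11 gives

$$g\sim g\mathbf 1_{[a,c]}+K_c(\beta_h*\alpha_h^{-1})g .$$

The same holds with $\alpha_h$ and $\beta_h$ interchanged. By (6), for either sign,

$$g\sim g\pm hK_c([z]*\tau)g+O(h^2).\tag{7}$$

For fixed $z$, the bound on the $L^\infty$ remainder and the admissible range of $h$ are uniform over $g\in\Omega$.

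**Step 3: the moves approximate $v$.** Fix $g\in\Omega$. Let $\mathcal V$ be the closed linear span in $\mathcal B$ of the functions $K_c([z]*\tau)g$, over $c\in(a,b)$ and $z\in(0,1/2)$. We claim that $v\in\mathcal V$.

The function $J(c)=\int_c^b(x-c)^ng(x)\,\mathrm dx$ is positive and $C^n$ on $(a,b)$. So $\omega=\psi/J$ lies in $C_c^n(a,b)$. For $0<u\le1/2$ set

$$V_u(y)=\int_a^y\frac{\omega(c)}{u}\,g\Big(c+\frac{y-c}{u}\Big)\mathrm dc=\frac1{1-u}\int_y^b\omega\Big(\frac{y-ux}{1-u}\Big)g(x)\,\mathrm dx.\tag{8}$$

The Riemann sums $\sum_i\omega(c_i)K_{c_i}([u])g\,\Delta c$ converge to $V_u$ in $L^\infty$. Indeed, if $g$ is the indicator of an interval, then for each $y$ the integrand is $\omega(c)/u$ times the indicator of an interval of $c$, so convergence is uniform in $y$. The general case follows by linearity and density, since the sums and the integral are bounded by $(b-a)\|\omega\|_\infty\|g\|_\infty/u$. This bound is summable against $|[z]*\tau|$. Dominated convergence therefore gives

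$$U_z:=\sum_u\tau(\{u\})V_{zu}\in\mathcal V .$$

The last expression in (8) defines a $C^n$ map $u\mapsto V_u$ from $[0,1/2]$ to $C[a,b]$. Let $V^{(n)}$ be its $n$th derivative at $0$. Taylor's formula and (5) give

$$z^{-n}U_z\longrightarrow \frac{m_n(\tau)}{n!}V^{(n)}\qquad\text{uniformly as }z\downarrow0 .$$

Hence $V^{(n)}\in\mathcal V$. For every polynomial $p$,

$$\int pV_u=\iint_{a<c<x<b}\omega(c)g(x)\,p(c+u(x-c))\,\mathrm dx\,\mathrm dc .$$

Differentiating $n$ times at $u=0$ gives

$$\int pV^{(n)}=\int\omega Jp^{(n)}=\int\psi p^{(n)}=(-1)^n\int pv.$$

So $V^{(n)}=(-1)^nv$, which proves the claim.

**Step 4: following the moves.** This step is a standard flow-invariance argument (Martin, 1973; Brezis and Browder, 1976). Fix $0<\xi<\kappa/2$ and consider the nonempty closed set

$$E=\{(s,g)\in[0,1]\times\Omega:\ g\sim g_0,\ \|g-g_0-sv\|_\infty\le\xi s\}.$$

Order it by $(s,g)\preceq(s',g')$ if $s\le s'$ and $\|g'-g-(s'-s)v\|_\infty\le\xi(s'-s)$. Along a chain, $g$ is a Lipschitz function of $s$, so the chain has an upper bound in $E$. By Zorn's lemma, $E$ has a maximal element $(s,g)$.

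Suppose $s<1$. By Step 3, some finite sum $\sum_i\lambda_iK_{c_i}([z_i]*\tau)g$ is within $\xi/2$ of $v$. The point $g$ lies in the interior of $\Omega$. For small $h$ we may therefore apply the moves (7) in succession, with step sizes $h|\lambda_i|$ and the signs of $\lambda_i$. This yields $g'\sim g$ with

$$\|g'-g-hv\|_\infty\le\xi h/2+O(h^2)\le\xi h .$$

Then $(s+h,g')\in E$ contradicts maximality. Hence $s=1$, so $g_0$ is equivalent to a density within $\xi$ of $g_1$. Letting $\xi\downarrow0$ gives $g_0\sim g_1$. ∎

### B.3 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3(1).* Take distinct $x_0,\dots,x_{d+2}\in(0,1/2)$. Apply Lemma 9 to $A$ and $\mu=[1/2]+2r'\sum_l[x_l]$, with radius $r'$. Then $\mu+\theta\sim\mu-\theta$ and

$$\|T_{1/2}(\mu\pm\theta)-[1]\|\le6(d+3)r' .$$

As $r'$ is arbitrary, there is an $r$-collision of order at most $d+2$ for every $r$. Apply Proposition 12 with $N=d+2$. ∎

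*Proof of Theorem 3(2).* When $A$ is moment-continuous, the condition on ranges can be dropped from Proposition 12. To see this, add $t$ times a log-normal law to both measures and let $t\downarrow0$. In particular, any two measures with the same moments of orders $0,\dots,d+1$ are equivalent.

Let $n+1$ be the least nonnegative integer order at which the moments of two pairs with the same state can differ. Lemma 9 gives $1\le n\le d+1$. By definition, equal states imply equal moments up to order $n$. If $n=d+1$, the converse was just shown.

Otherwise take $X\sim Y$ whose moments first differ at order $n+1\le d+1$. Let $\mu=[1/2]+r'\sum_{l=0}^{d+1}[x_l]$. As $\gamma\downarrow0$, the moments of $\mu*S_\gamma X$ tend to those of $\mu$. For small $\gamma$, Vandermonde inversion gives

$$\alpha_0=[1/2]+\sum_{l=0}^{d+1}p_l[x_l],\qquad 0<p_l<2r',$$

with the same moments of orders $0,\dots,d+1$ as $\mu*S_\gamma X$. Define $\beta_0$ from $Y$ in the same way. Then

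$$\alpha_0\sim\mu*S_\gamma X\sim\mu*S_\gamma Y\sim\beta_0 .$$

By (2), the moments of $\alpha_0$ and $\beta_0$ first differ at order $n+1$. As $r'$ is arbitrary, Proposition 12 applies with $N=n+1$. ∎

*Proof of Corollary 4.* If $f$ is not such a polynomial, some divided difference of order $d+2$ is nonzero. This is a signed measure $\theta$ on $d+3$ points that annihilates polynomials of degree at most $d+1$ and has $\int f\,\mathrm d\theta\ne0$. Choose a finitely supported $\mu\in\mathcal P$ with positive mass at these points. For small $t>0$, the laws $\mu\pm t\theta$ have the same state by Theorem 3(1), but give different values of $\mathbb Ef$. ∎

## C Proof of the accuracy bounds

Put $t=e^\epsilon$ and $R=e^{\epsilon_0}$, so that $t\ge1$ and $R\ge et$.

### C.1 Upper bounds

We use Jackson's theorem with Favard's constant. A $2\pi$-periodic $L$-Lipschitz function is uniformly within $\pi L/(2(m+1))$ of a trigonometric polynomial of degree at most $m$. The polynomial can be taken even if the function is even.

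**Both operations.** With $x=R\sin^2(\theta/2)$, the function $(1-t/x)_+$, set to $0$ at $x=0$, is even and $\sqrt{R/t}$-Lipschitz in $\theta$. So on $[0,R]$ it is within $\pi\sqrt{R/t}/(2(d+1))$ of a polynomial $q(x)$ of degree at most $d$. Now $\delta_X(\epsilon)=\mathbb E[X(1-t/X)_+]$ and $\mathbb EX=1$, while $\mathbb E[Xq(X)]$ is determined by $m_2,\dots,m_{d+1}$. This proves part 2.

**Composition only.** Extend the $1$-Lipschitz function $\ell\mapsto(1-e^{\epsilon-\ell})_+$ from $[-\epsilon_0,\epsilon_0]$ by reflection to period $4\epsilon_0$. It is within $\epsilon_0/(m+1)$ of a trigonometric polynomial of degree $m$ with that period. Store $\phi_X(\pi j/(2\epsilon_0))$ for $1\le j\le m=\lfloor d/2\rfloor$. These values compose by (1) and determine the expectation of the polynomial at $\log X$ under $P$. The gap is at most $2\epsilon_0/(m+1)\le4\epsilon_0/(d+1)$.

**Subsampling only.** Store $f_X(j/(td))$ for $1\le j\le d$, and update by (1). We have $\delta_X(\epsilon)=\max_{0\le x\le1/t}(1-f_X(x)-tx)$. Since $f_X$ is nonincreasing, rounding a maximizer up to the grid loses at most $1/d$. This completes part 3. ∎

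### C.2 Lower bound

By Theorem 3(1), it suffices to construct two pairs with the same range and the same moments up to order $d+1$ whose profiles differ enough. All implied constants below are absolute.

Parametrize $[t/2,R]$ by $x(\theta)=t/2+L(1-\cos\theta)$, where $\theta\in[0,\pi]$ and $L=(R-t/2)/2$. Define $\theta_0$ by $x(\theta_0)=t$. Then

$$\theta_0<\pi/2,\qquad \theta_0\asymp\sqrt{t/R},\qquad L\theta_0^2\asymp L\sin^2\theta_0\asymp t.$$

Fix a real even Schwartz function $\Psi$ with $\Psi(0)=1$ whose Fourier transform vanishes on $[-1,1]$. For a large absolute constant $C_0\ge1$, put $N=\max\{d+2,C_0/\theta_0\}$ and

$$G(\theta)=\sum_{k\in\mathbb Z}\big(\Psi(N(\theta-\theta_0+2\pi k))-\Psi(N(\theta+\theta_0+2\pi k))\big).$$

This function is odd and $2\pi$-periodic, so $G(0)=G(\pi)=0$. Its Fourier coefficients vanish at frequencies of absolute value at most $N$. Among the points $\pm\theta_0+2\pi k$, the point $\theta_0$ is nearest to every $\theta\in[0,\pi]$. With $u=1+N|\theta-\theta_0|$, rapid decay of $\Psi$ gives

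$$G(\theta_0)\ge\tfrac12,\qquad |G^{(i)}(\theta)|\lesssim N^iu^{-5}\quad(i=0,1,2;\ \theta\in[0,\pi]).$$

Define $F(x(\theta))=G(\theta)\sin^2\theta/\sin^2\theta_0$, and set $F=0$ outside $[t/2,R]$. Then

$$F'(x(\theta))=\frac{2G(\theta)\cos\theta+G'(\theta)\sin\theta}{L\sin^2\theta_0},$$

so $F$ and $F'$ vanish at both endpoints. Let $\sigma$ be the finite signed measure $\mathrm dF'$. For a polynomial $p$ of degree at most $d+1$,

$$\int p\,\mathrm d\sigma=\int p''F\,\mathrm dx=\frac L{\sin^2\theta_0}\int_0^\pi p''(x(\theta))\sin^3\theta\;G(\theta)\,\mathrm d\theta=0,$$

because $p''(x(\theta))\sin^3\theta$ is an odd trigonometric polynomial of degree at most $d+2\le N$. On the other hand, $\int(x-t)_+\,\mathrm d\sigma=F(t)\ge1/2$.

Since $N\theta_0\ge1$, we have $\sin\theta\le\theta\le\theta_0u$ and $x(\theta)\lesssim tu^2$. Therefore

$$\Lambda:=\int x\,\mathrm d|\sigma|=\int_0^\pi\frac{x(\theta)\,|G''\sin\theta+3G'\cos\theta-2G\sin\theta|}{L\sin^2\theta_0}\,\mathrm d\theta\lesssim\theta_0N^2\int_0^\pi u^{-2}\,\mathrm d\theta\lesssim\theta_0N .$$

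Let $\sigma^\pm$ be the positive and negative parts of $\sigma$. The measures $\sigma^\pm/(4\Lambda)$ have first moment $1/8$. They have a common mass $s$, and $s\le1/4$ because $x\ge1/2$ on their supports. Add to each an atom of mass $1-s$ at $7/(8(1-s))\in[7/8,7/6]$. This gives two laws of mean one. Mix each, with equal weights, with the mean-one law on $\{1/R,R\}$.

The resulting pairs have range $[1/R,R]$ and the same moments up to order $d+1$. Their values of $\delta(\epsilon)$ differ by at least

$$\frac1{16\Lambda}\gtrsim\frac1{\theta_0N}\gtrsim\min\Big\{1,\frac{\sqrt{R/t}}d\Big\}.$$

This proves part 1 of Theorem 6. ∎

## D Proof for symbolic representations

For $\nu\in\mathcal M$, let $\operatorname{Poi}(\nu)$ be the law of $e^{-m_1(\nu)}\prod_i(1+y_i)$, where the $y_i$ form a Poisson process of intensity $\nu$. Its range is $[e^{-m_1(\nu)},\infty]$, and

$$m_s(\operatorname{Poi}(\nu))=\exp\int\big((1+y)^s-1-sy\big)\,\mathrm d\nu(y).\tag{9}$$

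Thus $\operatorname{Poi}(\nu)\in\mathcal P$ and $\operatorname{Poi}(\nu+\nu')=\operatorname{Poi}(\nu)\otimes\operatorname{Poi}(\nu')$. Convergence of all real moments of $\nu_k$ to those of $\nu$ implies $\operatorname{Poi}(\nu_k)\to\operatorname{Poi}(\nu)$.

### D.1 A coordinate sees finitely many moments of the intensity

**Proposition 13.** *Let $F$ be a coordinate of a finitely evaluable representation, with $d$ as in Definition 7. If $\nu,\nu'\in\mathcal M$ have the same range and the same moments of orders $0,\dots,d+1$, then $F(\operatorname{Poi}(\nu))=F(\operatorname{Poi}(\nu'))$.*

*Proof.* Write $X\equiv Y$ if $F(W\otimes X)=F(W\otimes Y)$ for all $W\in\mathcal P$. This equivalence relation is preserved by limits, and by products, since we can replace one factor at a time. Write $\nu\approx\nu'$ if $\operatorname{Poi}(\nu)\equiv\operatorname{Poi}(\nu')$. This relation is preserved by sums and limits.

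**Step 1: a collision that survives the limit.** Let $\mu\in\mathcal P$ be uniform on distinct points $x_0,\dots,x_{d+2}$. For $\gamma=1/k$, apply Lemma 9 to $(F_j)_{j\in I_\gamma}$ with the fixed radius $r=1/(2(d+3))$. This gives pairs $X_\gamma^\pm$ with laws $\mu\pm\theta_\gamma$. Along a subsequence, $\theta_\gamma\to\theta\ne0$. Let $X^\pm$ have laws $\mu\pm\theta$. By Definition 7, for all $Z,Z'\in\mathcal P$,

$$S_\gamma(Z\otimes S_{1/2}(Z'\otimes X_\gamma^+))\equiv S_\gamma(Z\otimes S_{1/2}(Z'\otimes X_\gamma^-)).\tag{10}$$

Let $B_p$ equal $1/p$ with probability $p$, and $0$ otherwise. We may use such variables for $Z$ and $Z'$ in (10). Indeed, $S_{1-\xi}B_p\in\mathcal P$, and both sides of (10) converge as $\xi\downarrow0$, because their finitely many atoms converge and stay at least $1-\gamma$.

Fix $0<a<b$. Take $Z'=B_{a/b}$ and $Z=B_p$ with $p=\gamma/(2a(1-\gamma))$, which is below $1$ for small $\gamma$. The two sides of (10) become $(1-\gamma)(1+Y_\gamma^\pm)$, where

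$$Y_\gamma^\pm=\begin{cases}a+bX_\gamma^\pm&\text{with probability }pa/b,\\ a&\text{with probability }p(1-a/b),\\ 0&\text{otherwise.}\end{cases}$$

Put $\nu_{a,b}^\pm=\operatorname{law}(a+bX^\pm)+(b/a-1)[a]$. These measures have first moment $2b$. The $s$th moment of the corresponding side of (10) is therefore

$$1+\frac\gamma{2b}\int\big((1+y)^s-1-sy\big)\,\mathrm d\nu_{a,b}^\pm(y)+o(\gamma).$$

For $t>0$, compose $\lfloor2bt/\gamma\rfloor$ copies. By (9), the moments converge to those of $\operatorname{Poi}(t\nu_{a,b}^\pm)$, and the ranges converge to $[e^{-2bt},\infty]$. Hence

$$t\nu_{a,b}^+\approx t\nu_{a,b}^-\qquad(t>0,\ 0<a<b).\tag{11}$$

**Step 2: superposition.** Let $\omega\neq0$ be continuous with compact support in the cone $\{0<a<b\}$. Define

$$\lambda=\iint(\omega_+\nu_{a,b}^-+\omega_-\nu_{a,b}^+)\,\mathrm da\,\mathrm db,\qquad \lambda'=\iint(\omega_+\nu_{a,b}^++\omega_-\nu_{a,b}^-)\,\mathrm da\,\mathrm db .$$

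Riemann sums and (11) give $t\lambda\approx t\lambda'$ for all $t>0$. For smooth $f$,

$$\int f\,\mathrm d(\lambda'-\lambda)=2\sum_l\theta_l\iint\omega(a,b)f(a+bx_l)\,\mathrm da\,\mathrm db.\tag{12}$$

Fix a nonzero $\psi\in C_c^\infty(0,\infty)$ and an index $j$ with $\theta_j\ne0$. The map $(a,b)\mapsto(a+bx_j,b/a)$ is a diffeomorphism from the cone onto $(0,\infty)\times(1,\infty)$. So there is a smooth $\omega_0$, compactly supported in the cone, with $\iint\omega_0(a,b)f(a+bx_j)\,\mathrm da\,\mathrm db=\int\psi f$ for all continuous $f$. Choose

$$\omega=\frac1{2\theta_j}\prod_{l\ne j}\frac{\partial_b-x_l\partial_a}{x_j-x_l}\,\omega_0 .$$

The operator $\partial_b-x_l\partial_a$ annihilates $f(a+bx_l)$; this is the classical elimination device for sums of ridge functions. After integration by parts, only the term $l=j$ of (12) remains, and it equals $(-1)^{d+2}\int\psi f^{(d+2)}$. Thus $\lambda'-\lambda=\psi^{(d+2)}$.

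**Step 3: removing the auxiliary measure.** Let $g,\tilde g\in\mathcal M$ be densities with $\tilde g-g=\psi^{(d+2)}$. For an integer $K\ge1$, put $h_i=g+(i/K)(\tilde g-g)$ for $0\le i\le K$. Each $h_i$ is nonnegative, so for $i<K$,

$$h_i+\lambda/K\approx h_i+\lambda'/K=h_{i+1}+\lambda/K .$$

Hence $g+\lambda/K\approx\tilde g+\lambda/K$. Letting $K\to\infty$ gives $g\approx\tilde g$. Lemma 10 with $N=d+2$ now gives $\nu\approx\nu'$. ∎

### D.2 Proof of Theorem 8

We match all moments by placing small masses far out, in the spirit of Boas (1939). For $H,\xi>0$ and $0<u<1$, let

$$\nu_0=\frac Hu[u],\qquad \nu_0'=\frac H2[1]+\Big(\frac Hu-\frac H2\Big)\Big[\frac u{2-u}\Big].$$

Both have mass $H/u$ and first moment $H$.

For $j=2,3,\dots$ in turn, let $\tau_j$ be the signed measure on $L_j,2L_j,\dots,(j+1)L_j$ whose moments of orders $0,\dots,j-1$ vanish and which satisfies

$$m_j(\tau_j)=m_j(\nu_0'-\nu_0-\tau_2-\dots-\tau_{j-1}).$$

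Its weights scale as $L_j^{-j}$. We can therefore choose $L_j\ge1$ so large that $m_{j-1}(|\tau_j|)\le\xi2^{-j}$. The same bound then holds at every real order below $j-1$.

Let $\zeta$ be a multiple of a log-normal law with $m_1(\zeta)=\xi/2$, and set

$$\nu=\nu_0+\zeta+\sum_{j\ge2}\tau_j^+,\qquad \nu'=\nu_0'+\zeta+\sum_{j\ge2}\tau_j^- .$$

These measures lie in $\mathcal M$, have range $[0,\infty]$, and agree in every moment of nonnegative integer order. By Proposition 13, $X=\operatorname{Poi}(\nu)$ and $Y=\operatorname{Poi}(\nu')$ agree in every coordinate of every finitely evaluable representation.

It remains to compare their privacy. By (9),

$$m_{1/2}(\operatorname{Poi}(\nu))^2=\exp\Big(-\int(\sqrt{1+y}-1)^2\,\mathrm d\nu(y)\Big).$$

The value $\delta_X(0)$ is the total variation distance, and $(\sqrt{1+y}-1)^2\le\min\{y,y^2\}$. Le Cam's inequality gives

$$\delta_X(0)^2\le1-m_{1/2}(X)^2\le m_2(\nu_0)+m_1(\nu-\nu_0)\le Hu+\xi .$$

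For $Y$, the atom of $\nu'$ at $1$ gives

$$1-\delta_Y(\epsilon)=\mathbb E\min\{Y,e^\epsilon\}\le e^{\epsilon/2}m_{1/2}(Y)\le\exp\Big(\frac\epsilon2-\frac{H(\sqrt2-1)^2}4\Big).$$

Choose $H$ so that the last expression is at most $\eta$. Then choose $u$ and $\xi$ with $Hu+\xi\le\eta^2$. ∎
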